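\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\var}{\operatorname{var}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{hoeffding}{Hoeffding's Inequality}

\begin{document}

\title{A Short Proof of Asymptotic Efficiency under Quadratic Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that agents with quasilinear preferences pick one of finitely many
alternatives by buying positive or negative votes at a quadratic cost, and that
each alternative wins with probability proportional to the exponential of its
vote total. Does a large group choose efficiently? Eguia, Immorlica, Lalley,
Ligett, Weyl and Xefteris (2023) proved that it does, with probability tending
to one in every symmetric Bayes-Nash equilibrium, if private values are drawn
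independently from a fixed bounded distribution that gives the alternatives
distinct means and satisfies a support condition. We give a short proof of their
theorem from the first-order conditions and elementary variance bounds. The
proof needs neither the support condition nor the symmetry of the equilibrium.
\end{abstract}

\section{Introduction}

Suppose that many agents, each privately informed about her own preferences,
have to settle on one alternative from a finite list. They would like to pick
the one with the greatest total value, by a rule whose transfers balance and
whose description does not refer to the distribution of preferences. The
mechanisms of Vickrey (1961), Clarke (1971) and Groves (1973) do not in general
meet the first of these two requirements, and the mechanism of d'Aspremont and
G\'erard-Varet (1979) does not meet the second.

Quadratic pricing of influence, which goes back to Hylland and Zeckhauser
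(1980), offers an approximate solution. Goeree and Zhang (2017) and Lalley and
Weyl (2019) analyze it for binary decisions. The quadratic-transfers mechanism
(QTM) extends it to any number of alternatives. Eguia et al.\ (2019) study QTM
under complete information, and Eguia et al.\ (2023) prove that it is
asymptotically efficient under independent private values. Monroe and Waggoner
(2024) obtain nonasymptotic guarantees for pure equilibria under complete
information, for suitable vote prices. With two alternatives their guarantee
approaches full efficiency, whereas with $m$ alternatives it is a fraction $1/m$
of optimal welfare.

The only proof of the private-values theorem that we know of is the original
one. It first shows that pivotalities vanish, by means of the Berry-Esseen
theorem and an assumption on the support of the type distribution. It then shows
that all types perceive nearly equal pivotalities, approximates votes by linear
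functions of values, and carries the approximation errors through two inductions
over the alternatives.

In this paper we prove the theorem without any of these steps. We add up the
first-order conditions and take expectations, which gives an exact formula for
the expected vote totals. From it we derive two inequalities for the probability
that the best alternative wins, and the theorem follows on dividing one by the
other. The only probability inequalities involved are those of Markov and
Chebyshev. We keep the hypotheses that types are bounded, independent and
identically distributed, with distinct mean values for the alternatives, but we
drop the support assumption and allow asymmetric equilibria.

Several ingredients come from Eguia et al.\ (2023): the first-order conditions
(their Step 1), the fact that one agent can change a pivotality only by a
bounded factor (their Step 2), and the observations that pivotality is large
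compared with $1/n$ and that the best alternative does not draw net opposition
(their Step 5). We prove from scratch the versions that we use.\footnote{Under
complete information, Monroe and Waggoner (2024) also work with aggregated
first-order conditions. They too separate high-welfare from low-welfare
alternatives, as we do in Lemma~\ref{lemma:trailer}, and they attribute that
idea to Eguia et al.} Our contribution is the route from these ingredients to
the theorem, through the identity \eqref{eq:totals} and the inequalities
\eqref{eq:lower} and \eqref{eq:upper} below.

\section{Model Assumptions and Main Result}

The model is that of Eguia et al.\ (2023). Fix a number of alternatives
$m\geq2$, a price $c>0$, and a distribution $F$ on $[0,1]^m$. There are $n$
agents, whose private types $U^1,\dots,U^n$ are independent draws from $F$. The
coordinate $U^i_j$ is the value of alternative $j$ to agent $i$. Agent $i$ casts
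a vote vector $A^i\in\mathcal{A}:=[-c^{-1/2},c^{-1/2}]^m$, which may depend on
her type and on independent private randomization. The pairs $(U^i,A^i)$ are
therefore independent across agents. Given the vector of vote totals
$V:=\sum_iA^i$, alternative $j$ wins with probability
\[
Q_j:=\sigma_j(V),\qquad\text{where}\qquad
\sigma_j(x):=\frac{e^{x_j}}{\sum_ke^{x_k}}.
\]

Agent $i$ pays $c\|A^i\|^2$, where $\|\cdot\|$ is the Euclidean norm, and the
other agents share this payment equally. Utility is quasilinear. What an agent
receives from the others does not depend on her vote, so we may leave it out of
her objective. With $V^{-i}:=V-A^i$, a strategy profile is thus a
\emph{Bayes-Nash equilibrium} if, for every $i$ and with probability one, $A^i$
maximizes
\begin{equation}\label{eq:objective}
a\longmapsto\sum_ku_k\,E\sigma_k(a+V^{-i})-c\|a\|^2
\end{equation}
over $\mathcal{A}$ at the realized type $u=U^i$.

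We make a single assumption on $F$.

\begin{assumption}\label{assumption:means}
The means $\mu_j:=EU^i_j$, $j=1,\dots,m$, are pairwise distinct.
\end{assumption}

Label the alternatives so that $\mu_1>\cdots>\mu_m$, and put
$\Delta:=\min_{j<m}(\mu_j-\mu_{j+1})>0$. By the law of large numbers,
alternative $1$ has the greatest total value with probability tending to one.

\begin{theorem}\label{theorem:main}
Under Assumption~\ref{assumption:means} there are numbers $\beta_n\downarrow0$
such that, for every $n$ and every Bayes-Nash equilibrium with $n$ agents,
\[
P\{Q_1\leq1-\beta_n\}\leq\beta_n.
\]
\end{theorem}

This contains Theorem 1 of Eguia et al.\ (2023), which has the same conclusion
for symmetric equilibria under one further assumption.\footnote{Their Assumption
2 asks that the support of $F$ contain a positive multiple of each coordinate
vector. Their Proposition 1 shows that a symmetric equilibrium always exists, so
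the theorem is not vacuous. We do not use that proposition.}

The intuition is as follows. In a large group some alternative must be heavily
opposed, and alternative $1$ is not. Agents spend money against an alternative
only to the extent that it might win, so the heavily opposed alternative keeps a
chance of winning of at least $1/n$. Since selection probabilities are
exponential in votes, the chance of alternative $1$ is exponentially larger than
that. On the other hand, the chance of alternative $1$ has to be very close to
zero or very close to one. The lower bound excludes the first possibility.

\section{Proof of Theorem~\ref{theorem:main}}

The proof has four steps. Step 1 computes the expected vote totals, Step 2
bounds the votes, Step 3 finds a heavily opposed alternative, and Step 4
concludes. The short proofs of the two lemmas are in the Appendix.

\medskip\noindent\textbf{Terminology and Notation.}\newline
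Fix an equilibrium with $n$ agents. Let $E_i$ denote expectation conditional on
$(U^i,A^i)$, and write
\[
S_j:=\sum_iU^i_j,\qquad v:=EV,\qquad q_j:=EQ_j,\qquad
t:=n\max_{j\neq k}E(Q_jQ_k).
\]
We call $E(Q_jQ_k)$ the \emph{pivotality} of the pair $j,k$, so $t$ is $n$ times
the largest pivotality. ``For large $n$'' means for all $n$ above a threshold
that depends only on $m$, $c$ and $\Delta$, and not on the equilibrium.

\medskip\noindent\textbf{Step 1. Expected vote totals.}\newline
The objective \eqref{eq:objective} is nonnegative at $a=0$ and negative outside
$\mathcal{A}$, where votes cost more than $1$. A best response therefore
maximizes it over all of $\mathbb{R}^m$, and is a critical point. The derivative
of $\sum_ku_k\sigma_k$ in the $j$th coordinate is
$\sum_{k\neq j}(u_j-u_k)\sigma_j\sigma_k$. It is bounded, so we may
differentiate under the expectation. As $V^{-i}$ is independent of $(U^i,A^i)$,
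we obtain, almost surely,
\begin{equation}\label{eq:foc}
2cA^i_j=\sum_{k\neq j}(U^i_j-U^i_k)\,E_i(Q_jQ_k).
\end{equation}
The factor $U^i_j-U^i_k$ can be moved inside $E_i$. Taking expectations and
summing over $i$ then gives
\begin{equation}\label{eq:totals}
\boxed{\;2cv_j=\sum_{k\neq j}w_{jk},\qquad\text{where}\quad
w_{jk}:=E\bigl[(S_j-S_k)Q_jQ_k\bigr]=-w_{kj}.\;}
\end{equation}

\medskip\noindent\textbf{Step 2. The size of the votes.}\newline
By \eqref{eq:foc}, a vote is at most of the order of the largest pivotality, so
the totals are at most of order $t$. If $t$ were bounded, every alternative
would keep a substantial chance of winning, and this would make $t$ of order
$n$. The first lemma quantifies these remarks.

\begin{lemma}\label{lemma:size}
Let $K:=me^{8/\sqrt{c}}/(2c)$. In every equilibrium, $|A^i_j|\leq Kt/n$ almost
surely for all $i$ and $j$, and $e^{(4K+1)t}\geq n/m^2$. In particular,
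$t\to\infty$ as $n\to\infty$, uniformly over equilibria.
\end{lemma}

\medskip\noindent\textbf{Step 3. Some alternative is heavily opposed.}\newline
Think of $w_{jk}$ as a flow of votes from $k$ to $j$. Up to a bounded error,
each flow runs from the worse alternative to the better one, and the flow within
the most pivotal pair is of order $t$. So alternative $1$ loses almost nothing,
while some other alternative loses an amount of order $t$.

\begin{lemma}\label{lemma:trailer}
Let $\gamma:=\Delta/(24cm)$. For large $n$, in every equilibrium,
$v_1\geq-\gamma t$ and $v_\ell\leq-3\gamma t$ for some alternative $\ell\neq1$.
\end{lemma}

\medskip\noindent\textbf{Step 4. Completion of the proof.}\newline
Let $n$ be large and take $\ell$ from Lemma~\ref{lemma:trailer}. We bound $nq_1$
from below and $nq_1(1-q_1)$ from above.

The margin $V_1-V_\ell$ has mean at least $2\gamma t$. By Lemma~\ref{lemma:size}
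and independence, its variance is at most $4K^2t^2/n$. Chebyshev's inequality
gives $P\{V_1-V_\ell<\gamma t\}\leq4K^2/(\gamma^2n)$, and outside this event
$Q_\ell\leq e^{-\gamma t}Q_1$. Moreover, \eqref{eq:totals} gives
$2c|v_\ell|\leq nq_\ell$, because $|S_\ell-S_k|\leq n$ and $\sum_kQ_k=1$. Hence
\[
6c\gamma t\;\leq\;nq_\ell\;\leq\;nq_1e^{-\gamma t}+4K^2/\gamma^2.
\]
Since $t\to\infty$, for large $n$ we have
\begin{equation}\label{eq:lower}
nq_1\geq e^{\gamma t}.
\end{equation}

Next, $E[Q_1(1-Q_1)]=\sum_{k>1}E(Q_1Q_k)\leq mt/n$. Also
$\|\nabla\sigma_1\|\leq2\sigma_1(1-\sigma_1)\leq1$, so Lemma~\ref{lemma:size}
and independence give
\[
\var(Q_1)\leq E\bigl(\sigma_1(V)-\sigma_1(v)\bigr)^2\leq E\|V-v\|^2
\leq mK^2t^2/n.
\]
As $q_1(1-q_1)=E[Q_1(1-Q_1)]+\var(Q_1)$, it follows that
\begin{equation}\label{eq:upper}
nq_1(1-q_1)\leq m(t+K^2t^2).
\end{equation}

Dividing \eqref{eq:upper} by \eqref{eq:lower} yields
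\[
E(1-Q_1)=1-q_1\leq m(t+K^2t^2)\,e^{-\gamma t}.
\]
By Lemma~\ref{lemma:size}, the right side tends to zero uniformly over
equilibria. We can therefore choose positive numbers $\beta_n\downarrow0$ such
that $E(1-Q_1)\leq\beta_n^2$ for every $n$ and every equilibrium. By Markov's
inequality, $P\{1-Q_1\geq\beta_n\}\leq\beta_n$. \qed

\section{Discussion}

Two features account for the brevity of the argument. First, the conditional
expectations $E_i$ disappear from \eqref{eq:totals}, so there is no need to show
that different types nearly agree about pivotalities. Second, we never have to
show in advance that pivotalities vanish, which is the purpose of the
Berry-Esseen theorem and the support assumption in Eguia et al.\ (2023). However
fast $t$ grows, the exponential in \eqref{eq:lower} dominates the polynomial in
\eqref{eq:upper}.

That pivotalities do vanish comes out as a by-product: since $q_1\leq1$,
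inequality \eqref{eq:lower} gives $t\leq\gamma^{-1}\log n$. With a little more
work, which is not needed for Theorem~\ref{theorem:main}, this determines the
exact rate of convergence.

\begin{proposition}\label{proposition:rate}
Under Assumption~\ref{assumption:means}, as $n\to\infty$ and uniformly over
equilibria, each agent's payment is almost surely $O((\log n)^2/n^2)$, and each
alternative $k\geq2$ wins with probability
\[
q_k=(1+o(1))\,\frac{2c}{m(\mu_1-\mu_k)}\cdot\frac{\log n}{n}.
\]
\end{proposition}

The main limitations of the original theorem remain. We hold $m$, $c$ and $F$
fixed as the group grows, and we rely on quasilinearity and on independence
across agents. Our constants are too crude to be informative about small groups.
Finally, Lemma~\ref{lemma:trailer} uses the gaps between all the means, not only
the top two, and we make no claim about distributions with tied means.

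\section*{Appendix}

Directly from the definition of $\sigma$, if $|x_k-y_k|\leq\rho$ for all $k$,
then
\begin{equation}\label{eq:ratio}
e^{-2\rho}\leq\sigma_j(x)/\sigma_j(y)\leq e^{2\rho}\qquad\text{for all }j.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lemma:size}]
Fix $a\in\mathcal{A}$ and $j\neq k$. The vectors $a+V^{-i}$ and $V$ differ by at
most $2/\sqrt{c}$ in each coordinate, so by \eqref{eq:ratio},
\[
E\bigl[\sigma_j(a+V^{-i})\,\sigma_k(a+V^{-i})\bigr]
\leq e^{8/\sqrt{c}}E(Q_jQ_k)\leq e^{8/\sqrt{c}}\,t/n.
\]
The left side is a function of $a$ whose value at $A^i$ is $E_i(Q_jQ_k)$. Thus
\eqref{eq:foc} gives $|A^i_j|\leq Kt/n$. Consequently $|V_j|\leq Kt$ for all
$j$, and \eqref{eq:ratio} with $y=0$ gives $Q_j\geq e^{-2Kt}/m$. Therefore
$e^t\geq t\geq ne^{-4Kt}/m^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:trailer}]
Fix $j<k$ and put $X:=S_j-S_k-n(\mu_j-\mu_k)$. By independence, $EX^2\leq n$.
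Since $(X+n\Delta)^2\geq0$,
\[
S_j-S_k\geq n\Delta+X\geq\frac{n\Delta}{2}-\frac{X^2}{2n\Delta}.
\]
Multiplying by $Q_jQ_k\in[0,1]$ and taking expectations, we get
\[
w_{jk}\geq\frac{n\Delta}{2}E(Q_jQ_k)-\frac{1}{2\Delta}
\qquad\text{for all }j<k.
\]
By \eqref{eq:totals}, then, $2cv_1\geq-m/(2\Delta)$. As $t\to\infty$, this gives
$v_1\geq-\gamma t$ for large $n$.

Now choose $r<s$ with $nE(Q_rQ_s)=t$, and add up \eqref{eq:totals} over the
alternatives $s,\dots,m$. The terms with both indices in this range cancel, and
the pair $r,s$ is among those that remain. Hence, for large $n$,
\[
2c\sum_{k\geq s}v_k=-\sum_{j<s\leq k}w_{jk}
\leq-\frac{\Delta t}{2}+\frac{m^2}{2\Delta}\leq-\frac{\Delta t}{4}.
\]
So some $\ell\geq s$ has $v_\ell\leq-\Delta t/(8cm)=-3\gamma t$.
\end{proof}

This completes the proof of Theorem~\ref{theorem:main}. The rest of the Appendix
concerns only Proposition~\ref{proposition:rate}, for which we use the following
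result of Hoeffding (1963).

\begin{hoeffding}
If $Y$ is a sum of $n$ independent random variables with values in $[-b,b]$,
then $P\{|Y-EY|\geq y\}\leq2\exp\{-y^2/(2nb^2)\}$ for every $y>0$.
\end{hoeffding}

\begin{proof}[Proof of Proposition~\ref{proposition:rate}]
By \eqref{eq:lower}, $t=O(\log n)$, so the bound on payments follows from
Lemma~\ref{lemma:size}. Let $G$ be the event that $|V_j-v_j|\leq n^{-1/4}$ and
$|S_j/n-\mu_j|\leq n^{-1/4}$ for all $j$. Hoeffding's inequality, with $b=Kt/n$
and with $b=1$, gives $P(G^c)=o(1/n)$. All error terms below are uniform over
equilibria and over outcomes in $G$.

Put $x_j:=n\sigma_j(v)$. By \eqref{eq:ratio}, $nQ_j=(1+o(1))x_j$ on $G$, and so
\begin{equation}\label{eq:qx}
nq_j=(1+o(1))x_j+o(1).
\end{equation}
Since $q_1\to1$, we have $x_1/n\to1$, and hence $Q_1=1-o(1)$ on $G$. For
$k\geq2$, identity \eqref{eq:totals} reads
$-2cv_k=E\bigl[Q_k\sum_jQ_j(S_j-S_k)\bigr]$. The inner sum equals
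$n(\mu_1-\mu_k+o(1))$ on $G$, and never exceeds $n$ in absolute value. Thus
\begin{equation}\label{eq:vx}
-2cv_k=(1+o(1))(\mu_1-\mu_k)x_k+o(1)\qquad\text{for }k\geq2.
\end{equation}

As $|v_k|\leq Kt$, this shows that $x_k=O(\log n)$ for $k\geq2$. By
Lemma~\ref{lemma:trailer}, $\min_{k\geq2}v_k\to-\infty$. An index that minimizes
$v_k$ also minimizes $x_k$, so \eqref{eq:vx} shows that
$\min_{k\geq2}x_k\to\infty$. Therefore
\[
v_1-v_k=\log(x_1/x_k)=(1+o(1))\log n\qquad\text{for }k\geq2.
\]
By \eqref{eq:totals}, $\sum_jv_j=0$. It follows that $mv_1=(m-1+o(1))\log n$,
and then that $v_k=-(1+o(1))(\log n)/m$ for $k\geq2$. Substituting in
\eqref{eq:vx} and using \eqref{eq:qx} gives the formula for $q_k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{clarke} Clarke, Edward H. ``Multipart pricing of public goods.''
\textit{Public Choice} 11.1 (1971): 17--33.

\bibitem{agv} d'Aspremont, Claude, and Louis-Andr\'e G\'erard-Varet.
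``Incentives and incomplete information.'' \textit{Journal of Public Economics}
11.1 (1979): 25--45.

\bibitem{eguia2023} Eguia, Jon X., Nicole Immorlica, Steven P. Lalley, Katrina
Ligett, Glen Weyl, and Dimitrios Xefteris. ``Efficiency in collective
decision-making via quadratic transfers.'' arXiv preprint (January 2023).

\bibitem{eguia2019} Eguia, Jon X., Nicole Immorlica, Katrina Ligett, E. Glen
Weyl, and Dimitrios Xefteris. ``Quadratic voting with multiple alternatives.''
Working paper (2019).

\bibitem{gz} Goeree, Jacob K., and Jingjing Zhang. ``One man, one bid.''
\textit{Games and Economic Behavior} 101 (2017): 151--171.

\bibitem{groves} Groves, Theodore. ``Incentives in teams.''
\textit{Econometrica} 41.4 (1973): 617--631.

\bibitem{hoeffding1963} Hoeffding, Wassily. ``Probability inequalities for sums
of bounded random variables.'' \textit{Journal of the American Statistical
Association} 58 (1963): 13--30.

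\bibitem{hz} Hylland, Aanund, and Richard Zeckhauser. ``A mechanism for
selecting public goods when preferences must be elicited.'' Kennedy School of
Government Discussion Paper (1980).

\bibitem{lw} Lalley, Steven P., and E. Glen Weyl. ``Nash equilibria for
quadratic voting.'' arXiv:1409.0264 (2019).

\bibitem{mw} Monroe, Mary, and Bo Waggoner. ``Public projects with preferences
and predictions.'' arXiv:2403.01042 (2024).

\bibitem{vickrey} Vickrey, William. ``Counterspeculation, auctions, and
competitive sealed tenders.'' \textit{Journal of Finance} 16.1 (1961): 8--37.

\end{thebibliography}
\end{document}
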